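\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmu}{\underline{\mu}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\Large\bf Change Point Consistency in Precision Matrices\\ with D-trace Loss: A Short Proof}
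\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Group Fused D-trace LASSO of Lin, Poignard, Pong and Takeda, which estimates a piecewise constant precision matrix from a strongly mixing time series. We give a short, self-contained proof of their consistency theorem for the change points and for the precision matrix of each regime. The proof compares the estimator with the truth on deterministic windows, at most three per regime. Since there are so few windows, a variance bound and Markov's inequality control the noise. No exponential inequality, subgradient condition or case analysis of the estimated dates is needed. The same argument sharpens the rate for the precision matrices, and locates every true change point without any condition on the number of estimated ones.
\end{abstract}

\section{Introduction}

Fusion penalties turn the search for multiple change points into a convex problem. Their consistency was studied by \cite{HL} for a scalar signal. The grouped penalty of \cite{BV} was analyzed by \cite{QS} for linear regression and by \cite{KX} for neighborhood selection in graphical models. For the whole precision matrix, \cite{GN} combined this penalty with the Gaussian likelihood, and \cite{GR} proved consistency of the resulting estimator. Lin, Poignard, Pong and Takeda \cite{LPPT} used the D-trace loss of \cite{ZZ} instead, obtaining the Group Fused D-trace LASSO (GFDtL).

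Our subject is the main statistical result on the GFDtL, \cite[Theorem 3.1]{LPPT}: if the estimator has the right number of change points, then their dates and the precision matrices are consistently estimated. The original proof follows the scheme of \cite{HL,QS}. It subtracts the optimality conditions at a true date from those at an estimated date. This produces sums over random intervals, which are controlled uniformly over all long intervals through the Bernstein-type inequality of \cite{MPR}. The $j$-th estimated date could a priori lie in any regime, so the proof also runs through the relative positions of the two sets of dates, with a union bound exponential in the number of change points. Further case analyses handle the precision matrices and overestimation. The recent work \cite{LP} on covariance matrices likewise relies on optimality conditions and exponential inequalities.

Several ideas in our proof come from earlier work. An estimator that misses a change point is constant on a fixed window around it, and so cannot be accurate on both sides. This is the idea of \cite[Theorem 8]{LSRT}, and the same triangle inequality occurs, with estimated endpoints, in the proof of \cite[Theorem 3.2]{LPPT}. Matching true and estimated dates by counting is standard: see, e.g., \cite{DDM}. Perturbing a fused LASSO solution on one interval is the method of \cite{Z,ZC}. Those results do not yield the present theorem: \cite{LSRT} requires a global $\ell_2$ error bound as input, and the pointwise bounds of \cite{Z,ZC} concern location models and deteriorate when the fusion parameter is small, which is allowed here.

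Our contribution is to arrange these ideas so that the noise is never summed over a random interval. With $m^\ast$ change points, the proof looks at only $3m^\ast+1$ sample covariance matrices: one on each side of every change point, and one in the middle of every regime. A second moment bound for their largest error loses a factor of order $\sqrt{m^\ast+1}$. The hypotheses of \cite{LPPT} absorb this loss, since they require $m^\ast=O(\log T)$ and already allow for a factor $\sqrt{\log(pT)}$, where $T$ is the sample size and $p$ the dimension. We thus recover the whole theorem, with a sharper rate, from two elementary lemmas.

Section \ref{sec:framework} defines the model and the estimator, Section \ref{sec:asymptotic} states the results, and Section \ref{sec:conclusion} discusses their scope. The two lemmas are proved in Appendix \ref{app:prelim} and the theorems in Appendix \ref{app:proofs}.

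\textbf{\textit{Notation:}} For a $p\times p$ matrix $A$, $\|A\|_F$ and $\|A\|_s$ are its Frobenius and spectral norms, and $\|A\|_{1,\mathrm{off}}=\sum_{k\ne l}|A_{kl}|$. For symmetric $A$ and $B$, $A\succeq B$ means that $A-B$ is positive semi-definite. A time interval $J=[a,b)$ consists of the integers $a\le t<b$, and $|J|$ is its cardinality. Limits are taken as $T\to\infty$.

\section{Framework}\label{sec:framework}

We observe centered random vectors $X_1,\ldots,X_T$ in $\Rb^p$. Deterministic dates $1=T^\ast_0<T^\ast_1<\cdots<T^\ast_{m^\ast+1}=T+1$ cut the sample into blocks $\Bc^\ast_j=[T^\ast_{j-1},T^\ast_j)$, and
\[
\Var(X_t)=\Sigma^\ast_j=(\Omega^\ast_j)^{-1}\qquad\text{for } t\in\Bc^\ast_j,\quad 1\le j\le m^\ast+1.
\]
Given tuning parameters $\lambda_1,\lambda_2\ge0$, a GFDtL solution $\{\widehat\Theta_t\}_{t=1}^T$ is a minimizer, over $\Theta_1,\ldots,\Theta_T\succeq0$, of
\begin{equation}\label{eq:crit}
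\frac1T\sum_{t=1}^T\Big[\frac12\tr(\Theta_t^2X_tX_t^\top)-\tr(\Theta_t)\Big]
+\lambda_1\sum_{t=1}^T\|\Theta_t\|_{1,\mathrm{off}}
+\lambda_2\sum_{t=2}^T\|\Theta_t-\Theta_{t-1}\|_F .
\end{equation}
Its change points $\widehat T_1<\cdots<\widehat T_{\widehat m}$ are the dates $t\ge2$ with $\widehat\Theta_t\ne\widehat\Theta_{t-1}$. We put $\widehat T_0=1$ and $\widehat T_{\widehat m+1}=T+1$, and write $\widehat\Omega_j$ for the value of $\widehat\Theta_t$ on $[\widehat T_{j-1},\widehat T_j)$. The sets of true and estimated change points are $\Tc^\ast_{m^\ast}=\{T^\ast_1,\ldots,T^\ast_{m^\ast}\}$ and $\widehat\Tc_{\widehat m}=\{\widehat T_1,\ldots,\widehat T_{\widehat m}\}$.

A minimizer of \eqref{eq:crit} need not exist \cite[Appendix A]{LPPT}. We fix any measurable choice of solution where there is one, and let $\Ec_T$ be the event that it exists and has $\widehat m=m^\ast$.

\section{Asymptotic Properties}\label{sec:asymptotic}

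Let $\Ic^\ast_j=|\Bc^\ast_j|$ and $\Ic_{\min}=\min_j\Ic^\ast_j$. Let $\eta_{\min}$ and $\eta_{\max}$ be the smallest and largest of the jumps $\|\Omega^\ast_{j+1}-\Omega^\ast_j\|_F$, $1\le j\le m^\ast$. Set
\[
s^\ast_{\max}=\max_j\|\Omega^\ast_j\|_F,\qquad \omega=\max_j\|\Omega^\ast_j\|_s\le s^\ast_{\max}.
\]
For $d\ge0$, the strong mixing coefficient $\alpha(d)$ is the supremum of $|\Pb(A\cap B)-\Pb(A)\Pb(B)|$ over all dates $u$ and all $A\in\sigma(X_t:t\le u)$, $B\in\sigma(X_t:t\ge u+d)$.\footnote{In \cite{LPPT} the coefficient is displayed with $u=0$, as for a stationary process. The supremum over $u$ is required by the inequality of \cite{MPR} used there. Without it, the dependence among $X_1,\ldots,X_T$ would be unrestricted.}

The following are the assumptions of \cite{LPPT}. The constants $c_\alpha,\rho,\gamma,b,\lmu,\overline\mu,c_v$ are fixed. Everything else, including $p$, may depend on $T$.

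\begin{assumption}\label{as:dgp}
\leavevmode
\begin{itemize}
\item[(i)] For some $c_\alpha>0$ and $0<\rho<1$, $\alpha(d)\le c_\alpha\rho^d$ for all $d\ge1$.
\item[(ii)] For some $\gamma,b>0$, $\Pb(|X_{k,t}X_{l,t}|>x)\le g(x):=\exp(1-(x/b)^\gamma)$ for all $x>0$ and all $k,l,t$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:eig}
The eigenvalues of every $\Sigma^\ast_j$ lie in $[\lmu,\overline\mu]\subset(0,\infty)$.
\end{assumption}

\begin{assumption}\label{as:rates}
For a positive non-increasing sequence $\delta_T\to0$:
\begin{itemize}
\item[(i)] $T\delta_T\ge c_v\log(pT)^{(2+\gamma)/\gamma}$, where $c_v>0$.
\item[(ii)] $m^\ast=O(\log T)$ and $\Ic_{\min}/(T\delta_T)\to\infty$.
\item[(iii)] $\eta_{\max}=O(1)$, and $a_T:=p\sqrt{\log(pT)/(T\delta_T)}$ satisfies $a_T\to0$ and $s^\ast_{\max}a_T/\eta_{\min}\to0$.
\item[(iv)] $\lambda_2/(\eta_{\min}\delta_T)\to0$ and $\lambda_1Tp/\eta_{\min}\to0$.
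\end{itemize}
\end{assumption}

In the next statement, point (i) and \eqref{eq:original} are the two conclusions of \cite[Theorem 3.1]{LPPT}. A bound $Z_j=O_p(r_j)$ is called uniform in $j$ if $\max_jZ_j/r_j=O_p(1)$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:dgp}--\ref{as:rates} hold.
\begin{itemize}
\item[(i)] $\displaystyle\Pb\Big(\Ec_T\cap\Big\{\max_{1\le j\le m^\ast}|\widehat T_j-T^\ast_j|>T\delta_T\Big\}\Big)\to0$.
\item[(ii)] For each $j\in\{1,\ldots,m^\ast+1\}$, possibly depending on $T$,
\begin{equation}\label{eq:sharp}
\one_{\Ec_T}\|\widehat\Omega_j-\Omega^\ast_j\|_F
=O_p\Big(\frac{\lambda_2T}{\Ic^\ast_j}+\lambda_1Tp+\frac{\omega\,p}{\sqrt{\Ic^\ast_j}}\Big).
\end{equation}
This bound is uniform in $j$ once its last term is multiplied by $\sqrt{m^\ast+1}$. In particular, uniformly in $j$,
\begin{equation}\label{eq:original}
\begin{split}
\one_{\Ec_T}\|\widehat\Omega_j-\Omega^\ast_j\|_F
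=O_p\Big(&\frac{\lambda_2T}{\Ic^\ast_j}+\lambda_1Tp\Big(1+\frac{T\delta_T}{\Ic^\ast_j}\Big)\\
&+\frac{T\delta_T}{\Ic^\ast_j}+s^\ast_{\max}\,p\sqrt{\frac{\log(pT)}{\Ic^\ast_j}}\Big).
\end{split}
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
The event $\Ec_T$ expresses the hypothesis $\widehat m=m^\ast$ of \cite{LPPT}. If that hypothesis holds with probability tending to one, then $\Ec_T$ can be dropped from both points. If only $\liminf\Pb(\Ec_T)>0$, both points hold conditionally on $\Ec_T$. Compared with \eqref{eq:original}, the rate \eqref{eq:sharp} has no term in $\delta_T$. Its last term is also smaller by a factor of order at least $\sqrt{p\log(pT)}$, since $\omega\le1/\lmu$ while $s^\ast_{\max}\ge\sqrt p/\overline\mu$.
\end{remark}

The first step of the proof makes no use of $\widehat m$. It therefore also gives \cite[Theorem 3.2]{LPPT}, without the restriction $m^\ast\le\widehat m\le C\log T$ imposed there. Write $h(A,B)=\sup_{y\in B}\inf_{x\in A}|x-y|$, with $h(A,\emptyset)=0$.

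\begin{theorem}\label{thm:screen}
Let Assumptions \ref{as:dgp}--\ref{as:rates} hold. On events of probability tending to one, every GFDtL solution satisfies $h(\widehat\Tc_{\widehat m},\Tc^\ast_{m^\ast})\le T\delta_T$ and $\widehat m\ge m^\ast$.
\end{theorem}

\section{Concluding Remarks}\label{sec:conclusion}

The proofs use neither Assumption \ref{as:rates}-(i), nor $\eta_{\max}=O(1)$, nor the bound $\overline\mu$. Assumption \ref{as:dgp} serves only to bound $\int_0^\infty g(x)^{1/3}\,dx$ and $\sum_d\alpha(d)^{1/3}$, so polynomial decay of any order greater than $3$ suffices for both the tails and the mixing coefficients. The constraint enters only through the feasibility of $\Omega^\ast_j$. It may therefore be active at the solution, and it may be replaced by the constraint $\Theta_t\succeq\epsilon I_p$ used for computation in \cite{LPPT}, provided that $\epsilon\le1/\overline\mu$.

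Like the original theorem, Theorem \ref{thm:main} does not assert that $\Ec_T$ is likely. How to choose $\lambda_1,\lambda_2$ so that a solution exists and has no spurious change point is a separate question, which we do not address.

\begin{appendices}

\section{Preliminary Results}\label{app:prelim}

For a non-empty interval $J$ contained in a block $\Bc^\ast_j$, define
\[
S_J=\frac1{|J|}\sum_{t\in J}X_tX_t^\top,\qquad e(J)=\|S_J-\Sigma^\ast_j\|_F .
\]
The first lemma is the usual variance bound for mixing sequences. We prove it by the method of \cite{Rio}.

\begin{lemma}\label{lem:var}
Under Assumption \ref{as:dgp}, there is a constant $K=K(c_\alpha,\rho,\gamma,b)$ such that $\Eb[e(J)^2]\le Kp^2/|J|$ for every deterministic non-empty interval $J\subset\Bc^\ast_j$.
\end{lemma}

\begin{proof}
Fix $k,l$ and let $Y_t=X_{k,t}X_{l,t}$, which is square integrable. Writing $y=\int_\Rb(\one_{\{y>u\}}-\one_{\{u<0\}})\,du$ and applying Fubini's theorem gives Hoeffding's identity
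\[
\Cov(Y_t,Y_{t'})=\iint_{\Rb^2}\Cov\big(\one_{\{Y_t>u\}},\one_{\{Y_{t'}>v\}}\big)\,du\,dv .
\]
For any events, $|\Cov(\one_A,\one_B)|\le\min\{\Pb(A),\Pb(A^c)\}$. As $g$ is continuous, the integrand is thus bounded in absolute value by $g(|u|)$, and likewise by $g(|v|)$. It is also bounded by $\alpha(|t-t'|)$, hence by the geometric mean of these three numbers. Therefore
\[
|\Cov(Y_t,Y_{t'})|\le\kappa^2\alpha(|t-t'|)^{1/3},\qquad \kappa=\int_\Rb g(|u|)^{1/3}\,du<\infty .
\]
Summing over $t,t'\in J$, each entry of $S_J$ has variance at most $2\kappa^2|J|^{-1}\sum_{d\ge0}\alpha(d)^{1/3}\le K/|J|$. Since $\Eb[S_J]=\Sigma^\ast_j$, it remains to sum over the $p^2$ entries.
\end{proof}

The second lemma is deterministic. It bounds the error of a solution on any interval where both the solution and the truth are constant.

\begin{lemma}\label{lem:flat}
Let Assumption \ref{as:eig} hold, and let $J\subset\Bc^\ast_j$ be a non-empty interval with $e(J)\le\lmu/2$. If a GFDtL solution takes a constant value $A$ on $J$, then
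\[
\|A-\Omega^\ast_j\|_F\le\frac4{\lmu}\Big(\frac{2\lambda_2T}{|J|}+\lambda_1Tp+\omega\,e(J)\Big).
\]
\end{lemma}

\begin{proof}
Put $\Delta=A-\Omega^\ast_j$. Replace $A$ by $\Omega^\ast_j$ on $J$ and leave the solution unchanged elsewhere. The new sequence is feasible.

The LASSO term of \eqref{eq:crit} increases by at most $\lambda_1|J|\,\|\Delta\|_{1,\mathrm{off}}\le\lambda_1|J|\,p\|\Delta\|_F$. In the fusion term, only the differences across the ends of $J$ change, so it increases by at most $2\lambda_2\|\Delta\|_F$. The loss decreases by $|J|/T$ times
\begin{align*}
\frac12\tr\big((A^2-(\Omega^\ast_j)^2)S_J\big)-\tr(\Delta)
&=\frac12\tr(\Delta S_J\Delta)+\tr\big(\Delta(S_J-\Sigma^\ast_j)\Omega^\ast_j\big)\\
&\ge\frac{\lmu}4\|\Delta\|_F^2-\omega\,e(J)\|\Delta\|_F .
\end{align*}
The equality uses the symmetry of the matrices and $\Sigma^\ast_j\Omega^\ast_j=I_p$. The inequality uses $S_J\succeq\Sigma^\ast_j-e(J)I_p\succeq(\lmu/2)I_p$ and the Cauchy--Schwarz inequality. By minimality, the decrease of the loss is at most the increase of the penalties, so
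\[
\frac{|J|}T\Big(\frac{\lmu}4\|\Delta\|_F^2-\omega\,e(J)\|\Delta\|_F\Big)\le\big(\lambda_1|J|\,p+2\lambda_2\big)\|\Delta\|_F .
\]
If $\Delta\ne0$, divide by $|J|\,\|\Delta\|_F/T$ to conclude.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

Let $n=\lceil T\delta_T\rceil$. Since $a_T\to0$, we have $T\delta_T\to\infty$, so by Assumption \ref{as:rates}-(ii) we may take $T$ large enough that $\Ic_{\min}\ge4n$. Consider the deterministic windows
\begin{align*}
L_j&=[T^\ast_j-n,\,T^\ast_j)\subset\Bc^\ast_j,\quad R_j=[T^\ast_j,\,T^\ast_j+n)\subset\Bc^\ast_{j+1}, && 1\le j\le m^\ast,\\
M_j&=[T^\ast_{j-1}+n,\,T^\ast_j-n)\subset\Bc^\ast_j, && 1\le j\le m^\ast+1.
\end{align*}
They are pairwise disjoint, with $|L_j|=|R_j|=n\ge T\delta_T$ and $|M_j|\ge\Ic^\ast_j/2$.

\medskip
\noindent\textbf{\emph{Proof of point (i).}}\\
If $m^\ast=0$ there is nothing to prove, and we let $\Gc_T$ be the sure event. Otherwise, set
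\[
\xi=\max_{1\le j\le m^\ast}\max\{e(L_j),e(R_j)\},\qquad
r=\frac4{\lmu}\Big(\frac{2\lambda_2}{\delta_T}+\lambda_1Tp+\omega\,\xi\Big).
\]
Bounding the maximum by a sum, Lemma \ref{lem:var} and $m^\ast=O(\log T)$ give
\[
\Eb[\xi^2]\le 2m^\ast Kp^2/n=O(a_T^2).
\]
So $\xi=O_p(a_T)$ by Markov's inequality. By Assumption \ref{as:rates}-(iii),(iv) and $\omega\le s^\ast_{\max}$, the event
\[
\Gc_T=\{\xi\le\lmu/2\}\cap\{2r<\eta_{\min}\}
\]
has probability tending to one.

On $\Gc_T$, no solution is constant on any $L_j\cup R_j$. Indeed, if a solution were equal to $A$ there, Lemma \ref{lem:flat} applied to $L_j$ and to $R_j$ would give
\[
\eta_{\min}\le\|A-\Omega^\ast_j\|_F+\|A-\Omega^\ast_{j+1}\|_F\le2r<\eta_{\min}.
\]
Hence $\widehat\Theta_{t-1}\ne\widehat\Theta_t$ for some $t-1,t\in L_j\cup R_j$. That is, on $\Gc_T$ every solution satisfies
\begin{equation}\label{eq:hit}
\widehat\Tc_{\widehat m}\cap\{t:|t-T^\ast_j|\le n-1\}\ne\emptyset\qquad\text{for all }1\le j\le m^\ast .
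\end{equation}
These $m^\ast$ neighborhoods are disjoint and ordered from left to right. When $\widehat m=m^\ast$, each therefore contains exactly one estimated change point, and the $j$-th contains $\widehat T_j$. So on $\Gc_T\cap\Ec_T$ we have $|\widehat T_j-T^\ast_j|\le n-1<T\delta_T$ for all $j$.

\medskip
\noindent\textbf{\emph{Proof of point (ii).}}\\
Let $\zeta_j=e(M_j)\sqrt{\Ic^\ast_j}/p$. By Lemma \ref{lem:var}, $\Eb[\zeta_j^2]\le2K$, and so $\Eb[\max_j\zeta_j^2]\le2K(m^\ast+1)$. Hence
\begin{equation}\label{eq:zeta}
\zeta_j=O_p(1),\qquad\max_j\zeta_j=O_p\big(\sqrt{m^\ast+1}\big).
\end{equation}
In particular $\max_je(M_j)=O_p(a_T)=o_p(1)$, so the event $\Gc'_T=\{\max_je(M_j)\le\lmu/2\}$ has probability tending to one.

On $\Gc_T\cap\Gc'_T\cap\Ec_T$, we have $|\widehat T_j-T^\ast_j|<n$ for $0\le j\le m^\ast+1$. Thus $M_j\subset[\widehat T_{j-1},\widehat T_j)$, and the solution equals $\widehat\Omega_j$ on $M_j$. Lemma \ref{lem:flat} with $J=M_j$ gives, for all $j$ at once,
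\[
\|\widehat\Omega_j-\Omega^\ast_j\|_F\le\frac4{\lmu}\Big(\frac{4\lambda_2T}{\Ic^\ast_j}+\lambda_1Tp+\frac{\omega\,p}{\sqrt{\Ic^\ast_j}}\,\zeta_j\Big).
\]
With \eqref{eq:zeta}, this proves \eqref{eq:sharp} and its uniform version. The latter implies \eqref{eq:original}, because $\omega\sqrt{m^\ast+1}=O\big(s^\ast_{\max}\sqrt{\log(pT)}\big)$. \qed

\subsection{Proof of Theorem \ref{thm:screen}}

Property \eqref{eq:hit} holds on $\Gc_T$ for every solution, whatever the value of $\widehat m$. It gives $h(\widehat\Tc_{\widehat m},\Tc^\ast_{m^\ast})\le n-1<T\delta_T$. It also gives $\widehat m\ge m^\ast$, since the neighborhoods in \eqref{eq:hit} are disjoint. \qed

\end{appendices}

\end{document}
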